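\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\N{\mathbb{N}}
\newcommand\dd{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Buffer Lengths in Heterogeneous Server Clusters:\\ A Short Proof of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a fixed number of buffer slots is shared by servers of unequal speeds, the best allocation depends on the load. Van der Boor and Comte studied this dependence for Poisson arrivals and a dispatcher that sends each job to a uniformly chosen free slot. They proved that, with two servers, the allocation minimizing the loss probability moves monotonically from proportional to uniform as the arrival rate grows. We give a short proof of this result. After a suitable normalization, the effect of moving one slot is a polynomial in the arrival rate from which unimodality, both limiting regimes, and monotonicity follow in a few lines each. By a separate argument, we also prove their conjecture on the loss probability in larger clusters: the optimal total buffer length of the $n$ fastest servers is nonincreasing in the arrival rate, if servers of equal speed are listed by nonincreasing buffer length.
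\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Load balancing, buffer allocation, loss probability, product form, monotonicity}

\section{Introduction}

A dispatcher that ignores the speeds of its servers can still favor the fast ones if these are given longer buffers. A basic example is the algorithm that places each incoming job in a free buffer slot chosen uniformly at random, and rejects the job if there is none. Its stationary distribution has a product form, so the loss probability of any given cluster is easy to compute. It is harder to see from this formula how a fixed number of slots should be divided among the servers, and how the answer changes with the arrival rate.

Van der Boor and Comte~\cite{BC21} answered this question for two servers. The optimal buffer lengths are, up to rounding, proportional to the speeds in low traffic and equal in heavy traffic, and the optimal buffer length of the fast server is nonincreasing in the arrival rate. In this paper, we derive all three statements from one identity.

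\paragraph*{Related work on insensitive load balancing}

The algorithm belongs to the class of insensitive policies of Bonald, Jonckheere, and Prouti\`ere~\cite{BJP04}. Comte~\cite{C19} developed a token-based formulation, and Jonckheere and Prabhu~\cite{JP18} studied the many-server asymptotics. The only earlier proof of monotonicity that we know is that of~\cite{BC21}. It rests on two propositions, each with its own appendix. The first gives unimodality in the allocation, by comparing shifted sums. The second controls the dependence on the arrival rate, through a case analysis of the coefficients of a polynomial, a concavity calculation whose details are omitted there, and a differential inequality. The two limiting regimes are treated by further arguments. We keep from~\cite{BC21} the plan of comparing neighboring allocations, as well as the observation that the resulting coefficients change sign at most once~\cite[Lemma~7]{BC21}, but we assume none of its results.

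\paragraph*{Additional related work}

Dividing a polynomial by the power at which its coefficients change sign is a classical device in the proof of Descartes' rule of signs~\cite[Part~V]{PS76}. Our extension to larger clusters borrows several other ideas. The use of Euler's integral to represent a normalization constant is due to McKenna, Mitra, and Ramakrishnan~\cite{MMR81}. The expansion and the recursion that we use for the Erlang loss function are classical~\cite{J74}. Comparing two optima by recombining them is the method of Topkis~\cite{T78}, and integrating nonnegative tail integrals against an increasing function is familiar from the work of Quah and Strulovici~\cite{QS09}.

\paragraph*{Contributions}

The new step in the two-server proof is a normalization. The state spaces of two neighboring allocations together form a rectangle with one corner missing, and we divide the difference of their normalization constants by the weight of this corner. The quotient is monotone in the allocation term by term, so unimodality needs no separate proof. Its lowest and highest nonzero coefficients give the two limiting regimes, including a tie left undecided in~\cite[Remark~1]{BC21}. The sign pattern of its coefficients comes from comparing the slopes of two linear functions, which replaces the case analysis and the concavity calculation. No derivative is taken. Theorems~\ref{theo:low} to~\ref{theo:mono} below contain the theorems of~\cite{BC21} with the same numbers.

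For more than two servers, \cite[Section~7]{BC21} outlines an argument for the monotonicity of the buffer lengths of the fastest and slowest servers, and \cite[Section~8.2]{BC21} conjectures the monotonicity of the total buffer length of the $n$ fastest servers. Theorem~\ref{theo:many} proves both statements. It is not needed for the two-server result. All our results concern the loss probability.

\paragraph*{Organization of the paper}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:performance} establishes the identity. Sections~\ref{sec:low}, \ref{sec:heavy}, and~\ref{sec:mono} deduce the three theorems, which completes the two-server proof. Section~\ref{sec:many} and the appendices treat larger clusters, and Section~\ref{sec:ccl} concludes.

\section{Heterogeneous server cluster} \label{sec:model}

\subsection{Load balancing and scheduling}

Jobs arrive as a Poisson process of rate $\lambda > 0$ and have independent exponential sizes with unit mean. There are two work-conserving servers, with speeds $\mu_1 > \mu_2 > 0$ normalized so that $\mu_1 + \mu_2 = 1$, which schedule jobs without knowing their sizes. Server~$i$ has $\ell_i \in \N = \{0, 1, \ldots\}$ slots for its jobs, including those in service, and the total $L = \ell_1 + \ell_2 \ge 1$ is fixed. Let $x_i$ be the number of free slots of server~$i$, and let $|x| = x_1 + x_2$. An incoming job is lost if $x = 0$, and otherwise joins server~$i$ with probability $x_i / |x|$.

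\subsection{Queueing model}

The vector $x$ is an irreducible Markov process on $\{x \in \N^2 : x \le \ell\}$. If $e_i$ denotes the $i$th unit vector and $x_i \ge 1$, the transition from $x$ to $x - e_i$ has rate $\lambda x_i / |x|$, and the reverse transition has rate $\mu_i$. The weights
\begin{equation} \label{eq:weight}
w(x) = |x|! \prod_i \frac{(\mu_i / \lambda)^{x_i}}{x_i!}
\end{equation}
satisfy the detailed balance equations $w(x) \lambda x_i / |x| = w(x - e_i) \mu_i$, so the stationary distribution is proportional to~$w$. Since Poisson arrivals see time averages and $w(0) = 1$, the loss probability is $1 / G(\ell)$, where
\[
G(\ell) = \sum_{x \le \ell} w(x).
\]

\section{Performance analysis} \label{sec:performance}

\subsection{Normalization constant}

Write $(n)_k = n (n-1) \cdots (n-k+1)$ for $n, k \in \N$, so that $(n)_0 = 1$ and $(n)_k = 0$ if $k > n$. Let $p \in \{1, \ldots, L\}$ and $q = L + 1 - p$. Giving server~1 its $p$th slot turns the allocation $(p-1, q)$ into $(p, q-1)$. This adds the states $(p, q-k)$ for $1 \le k \le q$ and removes the states $(p-k, q)$ for $1 \le k \le p$. We measure their weights against that of the corner $(p, q)$, which belongs to neither state space. By~\eqref{eq:weight},
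\[
\frac{w(p, q-k)}{w(p, q)} = \frac{u_k \lambda^k}{(L+1)_k},
\qquad
\frac{w(p-k, q)}{w(p, q)} = \frac{v_k \lambda^k}{(L+1)_k},
\qquad \text{where} \quad
u_k = \frac{(q)_k}{\mu_2^k}, \quad v_k = \frac{(p)_k}{\mu_1^k}.
\]
Summing over $k$ gives
\begin{equation} \label{eq:identity}
D_p(\lambda) := \frac{G(p, q-1) - G(p-1, q)}{w(p, q)}
= \sum_{k=1}^{L} \frac{u_k - v_k}{(L+1)_k} \, \lambda^k.
\end{equation}

\subsection{Problem statement}

An allocation of the $L$ slots is \emph{optimal} if it minimizes the loss probability, that is, if it maximizes~$G$. As in~\cite{BC21}, we study the smallest optimal value of $\ell_1$, which we denote by $\ell_1^*(\lambda)$.

When $p$ increases, $q$ decreases, so every term of~\eqref{eq:identity} is nonincreasing in~$p$, and the first is strictly decreasing. Hence $D_1(\lambda) > \cdots > D_L(\lambda)$. As $D_p(\lambda)$ has the sign of the $p$th increment of $\ell_1 \mapsto G(\ell_1, L - \ell_1)$, we obtain
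\begin{equation} \label{eq:count}
\ell_1^*(\lambda) = \# \{ p \in \{1, \ldots, L\} : D_p(\lambda) > 0 \}.
\end{equation}
The optimum is unique unless some $D_p(\lambda)$ vanishes, in which case the optimal values of $\ell_1$ are $p - 1$ and~$p$. It remains to find the sign of~\eqref{eq:identity}.

\section{Low-traffic regime} \label{sec:low}

For small $\lambda$, the sign of $D_p(\lambda)$ is that of its lowest nonzero coefficient.

\begin{theorem} \label{theo:low}
For all sufficiently small $\lambda > 0$, the unique optimal allocation has $\ell_1 = \lceil \mu_1 L - \mu_2 \rceil$.
\end{theorem}

\begin{proof}
We have $u_1 - v_1 = (\mu_1 (L+1) - p) / (\mu_1 \mu_2)$. If this is zero, then $p > q$, so $L \ge 2$, and $u_2 - v_2 = u_1 (1/\mu_1 - 1/\mu_2) < 0$. Thus, for small $\lambda$, $D_p(\lambda)$ is positive if $p < \mu_1 (L+1)$ and negative otherwise. By~\eqref{eq:count}, the optimum is $\lceil \mu_1 (L+1) \rceil - 1 = \lceil \mu_1 L - \mu_2 \rceil$.
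\end{proof}

\begin{remark}
When $\mu_1 (L+1)$ is an integer, \cite[Theorem~1]{BC21} leaves two candidates, $\mu_1 (L+1) - 1$ and $\mu_1 (L+1)$. Theorem~\ref{theo:low} shows that the smaller one is the optimum.
\end{remark}

\section{Heavy-traffic regime} \label{sec:heavy}

For large $\lambda$, the sign of $D_p(\lambda)$ is that of its highest nonzero coefficient.

\begin{theorem} \label{theo:heavy}
For all sufficiently large $\lambda$, the unique optimal allocation has $\ell_1 = \lceil L/2 \rceil$.
\end{theorem}

\begin{proof}
The terms of~\eqref{eq:identity} with $k > \max(p, q)$ vanish. If $p > q$, then $u_p = 0 < v_p$. If $p \le q$, then $u_q > v_q$ because $\mu_2 < \mu_1$. Thus, for large $\lambda$, $D_p(\lambda)$ is positive if $p \le (L+1)/2$ and negative otherwise, and we conclude by~\eqref{eq:count}.
\end{proof}

\section{Monotonicity} \label{sec:mono}

For intermediate arrival rates, we only need to know that, once $u_k$ has fallen below $v_k$, it never overtakes it.

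\begin{lemma} \label{lem:sign}
Let $p, q \ge 1$ be integers, let $a > b > 0$, and set $u_k = (q)_k / b^k$ and $v_k = (p)_k / a^k$ for $k \in \N$. If $m + 1$ is the first index $k$ such that $u_k < v_k$, then $u_k \le v_k$ for all $k > m$.
\end{lemma}

\begin{proof}
From index $j$ to index $j+1$, the two sequences are multiplied by the positive parts of $(q-j)/b$ and $(p-j)/a$, respectively. Since $u_m \ge v_m$ and $u_{m+1} < v_{m+1}$, the inequality
\[
\frac{q-j}{b} < \frac{p-j}{a}
\]
holds for $j = m$. Its left side decreases faster in $j$ than its right side, so it holds for all $j \ge m$. From index $m+1$ on, the smaller sequence therefore never receives the larger multiplier.
\end{proof}

\begin{theorem} \label{theo:mono}
The optimal buffer length $\ell_1^*(\lambda)$ of the fast server is a nonincreasing function of $\lambda \in (0, \infty)$.
\end{theorem}

\begin{proof}
Fix $p$. By Lemma~\ref{lem:sign} with $a = \mu_1$ and $b = \mu_2$, there is an $m$, independent of $\lambda$, such that the coefficients in~\eqref{eq:identity} are nonnegative for $k \le m$ and nonpositive for $k > m$ (take $m = L$ if none is negative). Every term of
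\[
\lambda^{-m} D_p(\lambda) = \sum_{k=1}^{L} \frac{u_k - v_k}{(L+1)_k} \, \lambda^{k-m}
\]
is then nonincreasing in $\lambda$. The set counted in~\eqref{eq:count} can therefore only shrink as $\lambda$ increases.
\end{proof}

\section{Extension to more than two servers} \label{sec:many}

Consider now $N$ servers with speeds $\mu_1 \ge \cdots \ge \mu_N > 0$ summing to one, which share $L$ slots. Section~\ref{sec:model} applies unchanged with $x \in \N^N$ and $|x| = x_1 + \cdots + x_N$.

\paragraph*{Normalization constant}

Let $E_k(z) = \sum_{j=0}^k z^j / j!$ and, for $k \ge 1$ and $z > 0$,
\begin{equation} \label{eq:r}
r_k(z) = \frac{E_k(z)}{E_{k-1}(z)} = 1 + \frac{1}{V_k(z)},
\qquad \text{where} \quad
V_k(z) = \sum_{j=1}^k \frac{(k)_j}{z^j}.
\end{equation}
Thus $r_k(z)$ is strictly decreasing in $k$ and strictly increasing in $z$, with $r_k(0) = 1$ and $r_k(z) \sim z/k$ as $z \to \infty$. We call a pair $(i, k)$ with $1 \le i \le N$ and $k \ge 1$ a \emph{slot}, and identify an allocation $\ell$ with the set $S = \{(i, k) : 1 \le k \le \ell_i\}$. Substituting $n! / \lambda^n = \lambda \int_0^\infty e^{-\lambda t} t^n \dd t$ into~\eqref{eq:weight} gives
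\[
G(\ell) = \lambda \int_0^\infty e^{-\lambda t} \prod_{i=1}^N E_{\ell_i}(\mu_i t) \dd t = \lambda \Phi_\lambda(S),
\qquad \text{where} \quad
\Phi_\lambda(T) = \int_0^\infty e^{-\lambda t} \prod_{(i,k) \in T} r_k(\mu_i t) \dd t.
\]
Since $r_k$ decreases in $k$, renumbering the slots of each server in $T$ as $1, 2, \ldots$ cannot decrease $\Phi_\lambda(T)$. An optimal allocation therefore maximizes $\Phi_\lambda$ over \emph{all} sets of $L$ slots.

If $\mu_i \ge \mu_j$ and $\ell_i < \ell_j$, then replacing $(j, \ell_j)$ with $(i, \ell_i + 1)$ strictly increases $\Phi_\lambda$, unless $\mu_i = \mu_j$ and $\ell_j = \ell_i + 1$. Hence, in an optimal allocation, the buffer lengths of servers of equal speed differ by at most one, and we can relabel such servers so that $\ell_1 \ge \cdots \ge \ell_N$. We then call the allocation \emph{sorted}.

\paragraph*{Limiting regimes}

These are as described in~\cite[Section~7]{BC21}. As $\lambda \to 0$, we have $\lambda^L G(\ell) \to L! \prod_i \mu_i^{\ell_i} / \ell_i!$, so for small $\lambda$ every optimal allocation is a mode of this multinomial distribution. If $\ell_i \ge \ell_j + 2$, moving a slot from server~$i$ to server~$j$ adds a state of weight $(\mu_j / \lambda)^{\ell_j + 1}$ and removes states of total weight $O(\lambda^{-\ell_i})$ as $\lambda \to \infty$. For large $\lambda$, the optimal buffer lengths thus differ by at most one.

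\paragraph*{Monotonicity}

Two optimal allocations may now differ by moves between several pairs of servers, and these moves have to be considered together.

\begin{theorem} \label{theo:many}
Let $0 < \lambda < \lambda'$, and let $\ell$ and $\ell'$ be sorted optimal allocations of $L$ slots under $\lambda$ and $\lambda'$, respectively. There are no $i < j$ such that $\ell'_i > \ell_i$ and $\ell'_j < \ell_j$. In particular,
\[
\ell'_1 + \cdots + \ell'_n \le \ell_1 + \cdots + \ell_n, \qquad n = 1, \ldots, N.
\]
\end{theorem}

Call a continuous function $f : [0, \infty) \to (0, \infty)$ \emph{admissible} if $f(0) = 1$ and $f$ is strictly increasing on $[s, \infty)$ whenever $s > 0$ and $f(s) \ge 1$. For a product $X = f_1 \cdots f_d$ of admissible factors, let $\bar X = \prod_k \max(1, f_k)$, and let $X_s$ be the product of those factors that satisfy $f_k(s) \ge 1$. Integrals without limits are over $(0, \infty)$. The proof uses two propositions, established in Appendices~\ref{app:ratio} and~\ref{app:product}.

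\begin{proposition} \label{prop:ratio}
For integers $p > q \ge 1$ and reals $\mu, \nu > 0$, the function $f(t) = r_p(\mu t) / r_q(\nu t)$ is admissible and bounded.
\end{proposition}

\begin{proposition} \label{prop:product}
Let $X$ and $Y$ be nonempty finite products of admissible factors, and let $h$ be a positive continuous function with $\int \bar X \bar Y h < \infty$. If $\int X_s h \le \int X h$ and $\int Y_s h \le \int Y h$ for all $s > 0$, then
\[
\int X Y h + \int h > \int X h + \int Y h.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:many}]
Suppose that such $i < j$ exist, and let $S$ and $S'$ be the slot sets of $\ell$ and $\ell'$. Pair the slots of $S \setminus S'$ with those of $S' \setminus S$ in any way that matches $(j, \ell_j)$ with $(i, \ell'_i)$. No server both gains and loses slots, so each pair consists of an \emph{upper} slot $(i_1, p)$ and a \emph{lower} slot $(i_2, q)$ with $i_1 < i_2$. If the lower slot is in $S$, then $p > \ell_{i_1} \ge \ell_{i_2} \ge q$, and otherwise the same holds with $\ell'$. By Proposition~\ref{prop:ratio}, the \emph{ratio} $r_p(\mu_{i_1} t) / r_q(\mu_{i_2} t)$ of each pair is admissible and bounded.

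Let $T_0$ consist of $S \cap S'$ and all lower slots, and set
\[
h(t) = e^{-\lambda' t} \prod_{(n,k) \in T_0} r_k(\mu_n t),
\qquad
g(t) = e^{(\lambda' - \lambda) t}.
\]
Let $X$ be the product of the admissible function $g$ and the ratios of the pairs whose upper slot is in $S$. Let $Y$ be the product of the other ratios. It is nonempty, because $(i, \ell'_i)$ is an upper slot. Moreover, $\bar X \bar Y h = O(t^L e^{-\lambda t})$ as $t \to \infty$, so this function is integrable.

Multiplying $h$ by the ratio of a pair replaces its lower slot with its upper slot. So, for the product $P$ of the ratios of any set of pairs, there is a set $T$ of $L$ slots with $\int g P h = \Phi_\lambda(T)$ and $\int P h = \Phi_{\lambda'}(T)$. By optimality,
\[
\int g P h \le \Phi_\lambda(S) = \int X h
\qquad \text{and} \qquad
\int P h \le \Phi_{\lambda'}(S') = \int Y h.
\]
The functions $X_s$ and $XY$ are of the form $gP$, and the functions $Y_s$ and $1$ are of the form $P$. The hypotheses of Proposition~\ref{prop:product} thus hold while its conclusion fails, which is a contradiction.

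Finally, if the inequality between partial sums failed for some $n$, there would be an $i \le n$ with $\ell'_i > \ell_i$ and, as both totals equal $L$, a $j > n$ with $\ell'_j < \ell_j$.
\end{proof}

\begin{remark}
The cases $n = 1$ and $n = N - 1$ show that the optimal buffer length is nonincreasing in $\lambda$ for the fastest server and nondecreasing for the slowest. If several servers share the highest or the lowest speed, this holds for each of them in the sorted allocation, since their total is monotone and is split as evenly as possible.
\end{remark}

\section{Conclusion} \label{sec:ccl}

The two-server theorems of van der Boor and Comte follow from the identity~\eqref{eq:identity} and a comparison of two linear functions. Combined with an integral representation, the same comparison proves their conjecture on the loss probability for any number of servers. Their numerical results suggest a similar monotonicity for the allocation that minimizes the mean response time. Our arguments do not cover this metric, which is not a function of the normalization constant alone.

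\appendix

\section*{Appendix}

The two proofs below are used only for Theorem~\ref{theo:many}.

\section{Proof of Proposition~\ref{prop:ratio}} \label{app:ratio}

The function $f$ is positive and continuous, satisfies $f(0) = 1$, and is bounded because it has a finite limit at infinity. For $z > 0$, let $\gamma_k(z) = z r_k'(z) / r_k(z)$, so that $t f'(t) / f(t) = \gamma_p(\mu t) - \gamma_q(\nu t)$.

\paragraph*{Step 1 ($\gamma_k$ is increasing, with values in $(0,1)$)}

This holds for $\gamma_1(z) = z / (1+z)$. Let $k \ge 2$, assume it for $\gamma_{k-1}$, and set $c(z) = z / r_{k-1}(z)$. We have $0 < c \le k - 1$ because $z E_{k-2} \le (k-1) E_{k-1}$ coefficient by coefficient, and $c$ is increasing because $z c' = c (1 - \gamma_{k-1}) > 0$. Dividing $k (E_k - E_{k-1}) = z (E_{k-1} - E_{k-2})$ by $E_{k-1}$, and then applying $z \frac{\mathrm{d}}{\mathrm{d}z}$, gives
\[
k r_k = k + z - c
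\qquad \text{and} \qquad
k r_k \gamma_k = z - c (1 - \gamma_{k-1}).
\]
By subtraction,
\[
1 - \gamma_k = \frac{1}{r_k} \left( 1 - \frac{c \, \gamma_{k-1}}{k} \right).
\]
Both factors on the right are decreasing with values in $(0,1)$, which completes the induction.

\paragraph*{Step 2 (if $a, b > 0$ and $r_p(a) = r_q(b)$, then $\gamma_p(a) > \gamma_q(b)$)}

Since $p > q$, the equality forces $a > b$. With the notation of Lemma~\ref{lem:sign}, equation~\eqref{eq:r} shows that $\sum_{k \ge 1} u_k$ and $\sum_{k \ge 1} v_k$ have a common value $V$. The index $m$ of the lemma exists because $u_p = 0 < v_p$. Differentiating~\eqref{eq:r}, we obtain
\[
V (V + 1) \bigl( \gamma_p(a) - \gamma_q(b) \bigr)
= \sum_{k \ge 1} k (v_k - u_k)
= \sum_{k \ge 1} (k - m) (v_k - u_k).
\]
By Lemma~\ref{lem:sign}, every term of the last sum is nonnegative, and the term $k = m + 1$ is positive.

\paragraph*{Conclusion}

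Let $t > 0$ with $f(t) \ge 1$. Since $r_p(0) = 1 < r_q(\nu t) \le r_p(\mu t)$, there is an $a \in (0, \mu t]$ with $r_p(a) = r_q(\nu t)$. Steps~1 and~2 give $\gamma_p(\mu t) \ge \gamma_p(a) > \gamma_q(\nu t)$, so $f'(t) > 0$. Now let $s > 0$ with $f(s) \ge 1$. Then $f'(s) > 0$, and $f'$ has no zero beyond $s$, because at the first such zero we would have $f > 1$. Hence $f$ is strictly increasing on $[s, \infty)$. \qed

\section{Proof of Proposition~\ref{prop:product}} \label{app:product}

Fix $s > 0$. A factor of $X$ that is omitted from $X_s$ is less than one on all of $(0, s]$, and a factor that is kept is strictly increasing on $[s, \infty)$. Thus $X_s(t) \ge X(t)$ for $0 < t < s$, and $X_s(t) \ge X_s(s) = \bar X(s)$ for $t > s$. At least one of these inequalities is strict throughout its interval, because $X$ has at least one factor. The hypothesis $\int X_s h \le \int X h$, and the same reasoning for $Y$, then give
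\begin{equation} \label{eq:tails}
\int_s^\infty \bigl( X(t) - \bar X(s) \bigr) h(t) \dd t > 0
\qquad \text{and} \qquad
\int_s^\infty \bigl( Y(t) - \bar Y(s) \bigr) h(t) \dd t > 0.
\end{equation}

The functions $\bar X \ge X$ and $\bar Y \ge Y$ are continuous, nondecreasing, and equal to one at zero. By~\eqref{eq:tails}, they are not constant. Integrate the first inequality against $\mathrm{d} \bar Y(s)$ and the second against $\mathrm{d} \bar X(s)$, and add the results. Fubini's theorem applies because $\int \bar X \bar Y h < \infty$. Since $\int_0^t (\bar X \dd \bar Y + \bar Y \dd \bar X) = \bar X(t) \bar Y(t) - 1$, we obtain
\begin{align*}
0 &< \int \bigl[ X (\bar Y - 1) + Y (\bar X - 1) - (\bar X \bar Y - 1) \bigr] h \\
&= \int \bigl[ (X - 1)(Y - 1) - (\bar X - X)(\bar Y - Y) \bigr] h
\le \int (X - 1)(Y - 1) h.
\end{align*}
Expanding the last product gives the claim. \qed

\end{document}
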